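# Sharp Limits of Adaptive Empirical Bayesian Sampling for Sparse Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive empirical Bayesian (AEB) sampler alternates between drawing from a posterior and updating the prior from the draws. Deng et al. (2019) bound the mean squared error of this adaptation after $k$ steps by $\lambda k^{-\alpha}$, with $\lambda$ unspecified. We determine how small $\lambda$ can be when the limit must also be statistically accurate. We consider $p$ normal means with known noise, at most $s$ of them nonzero, and allow every rule that chooses log-concave priors from past exact draws.

If the limiting posterior has minimax-order risk, the best constant for the pruning probability of one weight is polylogarithmic in $p/s$ for $\alpha\le1/2$. For $1/2<\alpha\le1$ it is $(p/s)^{2\alpha-1}$ up to logarithms. It rises to $(p/s)^{4\alpha-2}$ for rules that use sign-symmetric priors and see only weight magnitudes. For each fixed $\alpha>1/2$, a new stochastic approximation scheme matches these lower bounds up to constant factors. We also study the original spike-and-slab update, with a slab at least as wide as the noise. Whenever it is globally stable, its worst-case rate is no better than that of a fixed Laplace prior.

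## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) made posterior sampling practical in large models, and convex penalties suit it well. A fixed convex penalty can, however, give a poor sparse posterior. Castillo et al. (2015) showed that the Lasso posterior spreads far beyond the minimax radius even when its mode is accurate. Spike-and-slab priors let the amount of shrinkage differ between weights, and EM variable selection (Ročková and George, 2014) learns these amounts by optimization.

Deng et al. (2019) combined the two ideas in SGLD-SA, which samples under a convex penalty and learns one set of penalty coefficients per weight by stochastic approximation (SA). Their Theorem 1 gives $\mathbb E\|\theta^{(k)}-\theta^*\|^2\le\lambda k^{-\alpha}$ for the hyperparameters, for any $\alpha\in(0,1]$, under assumptions that include global stability. Wang et al. (2020) extended the analysis to preconditioned samplers, and Gruffaz et al. (2024) analyzed SA with biased samplers for EM. Fan et al. (2023) proved polynomial-time local convergence, at high noise, for a flow that learns one prior shared by all coordinates. These results are upper bounds for particular algorithms. They leave open whether fast adaptation is compatible with an accurate sparse limit.

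Two familiar phenomena suggest a conflict. First, EM and centered Gibbs samplers slow down when the latent variables are tied more closely to the prior than to the data (Dempster et al., 1977; Papaspiliopoulos et al., 2007). Second, in dynamic pricing, an optimal action that reveals little information forces $\sqrt k$ regret (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). From the pricing literature we borrow forced exploration and the idea of charging Fisher information to past errors. To our knowledge, no earlier bound relates sparse risk to the speed of adaptation over all update rules.

This paper makes three contributions, all for sparse normal means with known noise.

- We show that a globally stable spike-and-slab update with slab variance at least one has worst-case loss at least of order $\sqrt{sp}$. A fixed Laplace prior already attains this rate.
- We bound $\lambda$ from below for every sampler that learns log-concave priors from its exact draws and improves on this rate. The polynomial factor is squared for magnitude-based samplers.
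- We construct an SA scheme that attains both bounds for $\alpha>1/2$. For $\alpha=1$ it is globally stable, and it can be tuned to minimax-order risk.

## 2 Adaptive Empirical Bayesian Sampling

We observe $Y=\beta^\circ+\xi$, where $\xi\sim\mathcal N(0,I_p)$ and $\beta^\circ$ has at most $s$ nonzero entries, $1\le s\le p/2$. A convex penalty $U:\mathbb R^p\to\mathbb R$, that is, a possibly improper log-concave prior, defines the posterior
$$\pi_U(d\beta\mid y)\propto\exp\{-\|y-\beta\|^2/2-U(\beta)\}\,d\beta .$$
The letters $c$ and $C$ denote positive absolute constants.

**Definition 1.** An *AEB sampler* chooses a convex $U_k$ as a measurable function of $\beta^{(1)},\dots,\beta^{(k-1)}$ and an independent random seed. It then draws $\beta^{(k)}\sim\pi_{U_k}(\cdot\mid Y)$. It is *magnitude-based* if $U_k$ depends on the past draws only through the numbers $|\beta_j^{(i)}|$, and $U_k(\beta)$ is unchanged when any coordinate of $\beta$ changes sign. We write $d=1$ for the class of all AEB samplers and $d=2$ for the magnitude-based class.

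The rule may have unlimited memory and computing power, and the priors need not be products.

**Definition 2.** A sampler has *guarantee* $(R,\lambda,\alpha)$ if there is a target kernel $\pi_*(\cdot\mid y)$ such that, for every $s$-sparse $\beta^\circ$,
$$\mathbb E\int\|\beta-\beta^\circ\|^2\,\pi_*(d\beta\mid Y)\le R,\tag{1}$$
and, for all $k\ge1$, $j\le p$ and $b\in(0,1]$,
$$\mathbb E\Big[\big(\pi_{U_k}(|\beta_j|\le b\mid Y)-\pi_*(|\beta_j|\le b\mid Y)\big)^2\Big]\le\lambda k^{-\alpha}.\tag{2}$$

The expectations include the data. Condition (2) is weak: it concerns only the probability that one weight falls below a pruning threshold. The smallest possible $R$ has order $s\log(p/s)$ (Donoho et al., 1992).

## 3 Learning the Penalties via Stochastic Approximation

### 3.1 The spike-and-slab update

With the noise variance and the temperature fixed at one, SGLD-SA uses
$$U_\kappa(\beta)=\sum_j\big(\kappa_{j0}|\beta_j|+\kappa_{j1}\beta_j^2/2\big).\tag{3}$$
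Let $v_0$ be the scale of the Laplace spike, $v_1$ the variance of the Gaussian slab, and $\delta$ the prior inclusion probability. A weight with value $x$ belongs to the slab with probability
$$\varrho_\delta(x)=\Big[1+\exp\Big(\Gamma-\frac{|x|}{v_0}+\frac{x^2}{2v_1}\Big)\Big]^{-1},\qquad e^{\Gamma}=\frac{(1-\delta)\sqrt{2\pi v_1}}{2\delta v_0}.$$
The state $\theta=(\rho,\kappa,\delta)$ ranges over $\rho_j,\delta\in[0,1]$, $\kappa_{j0}\in[0,1/v_0]$ and $\kappa_{j1}\in[0,1/v_1]$. The mean field $h$ of the update has components
$$h_{\rho_j}=\int\varrho_\delta(\beta_j)\,\pi_{U_\kappa}(d\beta\mid y)-\rho_j,\qquad h_{\kappa_{j0}}=\frac{1-\rho_j}{v_0}-\kappa_{j0},\qquad h_{\kappa_{j1}}=\frac{\rho_j}{v_1}-\kappa_{j1}.$$
The component $h_\delta$ may be arbitrary for our purposes. We call $\theta^*$ *globally stable* if
$$h(\theta^*)=0\quad\text{and}\quad\langle\theta-\theta^*,h(\theta)\rangle<0\ \text{ for all }\theta\ne\theta^*.\tag{4}$$
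Assumption 1 of Deng et al. (2019) requires a quantitative form of (4). With exact draws, their method is a magnitude-based AEB sampler.

### 3.2 A calibrated update

Our scheme treats the coordinates separately, so we describe one coordinate, with datum $y$. Write $\pi_t(d\beta\mid y)\propto e^{-(y-\beta)^2/2-t|\beta|}d\beta$. Given $R$, $d\in\{1,2\}$ and $\alpha\in(1/2,1]$, set
$$B=\sqrt{\frac R{50s}},\qquad t_0=\sqrt{\frac{50p}R},\qquad\eta=2-\frac1\alpha,\qquad\gamma=\frac1{d\eta},\qquad z_0=\frac12\Big(\frac{4B}{t_0}\Big)^{1/\gamma}.$$
The state estimates the datum inside the window $W=[B,(2-z_0)B]$. Let $[\cdot]_W$ be the projection onto $W$, and define
$$z(\theta)=2-\theta/B,\qquad t(\theta)=\max\{4B,\;t_0z(\theta)^\gamma\},\qquad q(t)=B^{2d-2}t^{-2d}.$$
The penalty $t(\theta)$ falls from $t_0$ to $4B$ across the window. The quantity $q(t)$ is the order of the information that one draw provides.

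For $d=1$ we use two *probes*, $\varphi(x)=x$ and $\varphi(x)=-x$. For $d=2$ we use the single probe $\varphi(x)=|x|$. For a hypothetical datum $y'$ with $\varphi(y')=u$, define
$$m_t(u)=\pi_t\big(\varphi(\beta)>1/t\mid y'\big)\quad(t>0),\qquad m_0(u)=\int[\varphi(\beta)]_W\,\pi_0(d\beta\mid y').$$
These are well defined by symmetry and do not involve the observed data. Finally, with $c_0$ from Lemma 3, put
$$K_0=B^{-2}q(t_0)^{-\eta},\quad K=\frac{3+96K_0}{c_0^2},\quad n_k=K+k-1,\quad\omega_k=\frac1{c_0n_k},\quad r_k=\Big(\frac K{n_k}\Big)^\alpha .$$

**Algorithm 1 (calibrated SA with Laplace priors).** Initialize each $\theta_\varphi$ at the right endpoint of $W$. For $k=1,2,\dots$:

1. **Penalty.** Set $t=\min_\varphi t(\theta_\varphi)$.
2. **Sampling.** If $\alpha=1$ or $q(t)\ge r_k$, draw $\beta\sim\pi_t(\cdot\mid y)$ and set
$$H_\varphi=q(t)^{-1/2}\big(\mathbf 1\{\varphi(\beta)>1/t\}-m_t(\theta_\varphi)\big).$$
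3. **Exploration.** Otherwise, with probability $r_k$, draw $\beta\sim\pi_0(\cdot\mid y)$ and set
$$H_\varphi=r_k^{-1}\big([\varphi(\beta)]_W-m_0(\theta_\varphi)\big).$$
With the remaining probability, draw $\beta\sim\pi_t(\cdot\mid y)$ and set $H_\varphi=0$.
4. **SA.** Update $\theta_\varphi\leftarrow[\theta_\varphi+\omega_kH_\varphi]_W$ for each probe.

The target state is $\theta_\varphi^*=[\varphi(y)]_W$. The target posterior is the product over coordinates of $\pi_{t^*}(\cdot\mid y)$, where $t^*=t([|y|]_W)$.

## 4 Convergence Analysis

All proofs of the theorems are in the supplementary material. We begin with the spike-and-slab update. When the spike is narrow, high prior odds in its favor trap large signals, while low odds release a fixed fraction of the null weights. Global stability forces the equilibrium to inherit one of these defects.

**Theorem 1 (Stability and the spike-and-slab update).** *Let $p/s\ge C$, $v_0>0$ and $v_1\ge1$. There is an $s$-sparse $\beta^\circ$ such that, with probability at least $0.9$, either no $\theta^*$ satisfies (4), or that $\theta^*$ satisfies*
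$$\int\|\beta-\beta^\circ\|^2\,\pi_{U_{\kappa^*}}(d\beta\mid Y)\ge c\sqrt{sp}.$$
*The fixed penalty $(p/s)^{1/4}\|\beta\|_1$ satisfies (1) with $R=C\sqrt{sp}$.*

We next allow any update rule. An accurate target confines most null weights to a narrow interval. Draws from a log-concave law confined in this way reveal little about the data, and each departure from the target is charged in (2). The resulting price is
$$\Lambda_d=\Big(\frac{sp}{R^2}\Big)^{d(2\alpha-1)}\Big(\frac sR\Big)^{1-\alpha}.$$

**Theorem 2 (Lower bound).** *Let $s\le R\le c\sqrt{sp}$, $\alpha\in(0,1]$ and $d\in\{1,2\}$. Every sampler of class $d$ with guarantee $(R,\lambda,\alpha)$ has $\lambda\ge c\Lambda_d$.*

**Theorem 3 (Upper bound).** *Let $100s\log(p/s)\le R\le\sqrt{sp}$, $\alpha\in(1/2,1]$ and $d\in\{1,2\}$. Algorithm 1 is a sampler of class $d$ with guarantee $(R,\lambda,\alpha)$, where*
$$\lambda= C(2\alpha-1)^{-2}(1+\Lambda_d).$$
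*For every fixed data vector, $\lambda k^{-\alpha}$ also bounds the mean squared total variation error of each coordinate marginal. For $\alpha=1$, the algorithm is a projected Robbins–Monro recursion whose mean field satisfies $\langle\theta-\theta^*,h(\theta)\rangle\le-c_0\|\theta-\theta^*\|^2$ for all states and all data.*

**Corollary 1 (Transition at $\alpha=1/2$).** *Let $\ell=\log(p/s)$ and $R=100s\ell$. Let $\lambda_d^*(\alpha)$ be the infimum of $\lambda$ over samplers of class $d$ with guarantee $(R,\lambda,\alpha)$. As $p/s\to\infty$, we have $\lambda_d^*(\alpha)\le C\ell^2$ for $\alpha\le1/2$, whereas for each fixed $\alpha\in(1/2,1]$,*
$$\lambda_d^*(\alpha)\asymp\Big(\frac p{s\ell^2}\Big)^{d(2\alpha-1)}\ell^{\alpha-1}.$$

The second claim combines Theorems 2 and 3. For the first, apply Theorem 3 with exponent $1/2+1/\ell$, for which $\Lambda_d\le e^4$.

In particular, at minimax-order risk the rate $1/k$ costs a constant of order $p/(s\ell^2)$ in general, and $p^2/(s^2\ell^4)$ when only magnitudes are used. This is the cost for a single weight, before any summation over coordinates.

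The lower bound also extends toward the setting of Deng et al. (2019).

**Proposition 1 (Extensions).** *Each of the following holds separately.*

*(a) Hyperparameter error. Suppose the penalties and the target have the form (3) with nonnegative coefficients. Then $\mathbb E\|\kappa^{(k)}-\kappa^*(Y)\|^2\le\lambda k^{-\alpha}$ implies (2) with constant $7\lambda$.*

*(b) Langevin steps. Theorem 2 with $d=1$ remains true if each exact draw is replaced by*
$$\beta^{(k)}=\beta^{(k-1)}+\epsilon_k\big(Y-\beta^{(k-1)}-\nabla U_k(\beta^{(k-1)})\big)+\sqrt{2\epsilon_k}\,\zeta_k .$$
*Here the $\zeta_k$ are independent standard normal vectors, $\nabla$ is a fixed choice of subgradient, the $\epsilon_k\in(0,R/p]$ are deterministic, and $\beta^{(0)}$ is independent of $Y$.*

*(c) Tempering. If all posteriors are raised to a power $\tau\ge1$ and $R\ge s$, Theorem 2 holds with $\tau R$ in place of $R$.*

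*(d) Regression. Let $Y=X\beta^\circ+\xi$, where $X$ has unit columns $x_j$ and all posteriors used are proper. Use the loss $\|X(\beta-\beta^\circ)\|^2$ in (1), and the events $\{|\langle x_j,X\beta\rangle-u|\le b\}$, $u\in\mathbb R$, in (2). Then Theorem 2 with $d=1$ holds with $p$ and $s$ replaced, in $\Lambda_1$ and in the range of $R$, by*
$$\bar p=p/\|X\|_{\rm op}^2,\qquad\bar s=s\big/\max_{|J|=s}\|X_J\|_{\rm op}^2 .$$

## 5 Conclusion

For sparse normal means, a globally stable AEB sampler can reach minimax-order risk, but the spike-and-slab update with $v_1\ge1$ must be replaced. Any replacement in the classes of Definition 1 pays a polynomial factor in $p/s$ to adapt at a rate $k^{-\alpha}$ with $\alpha>1/2$. Algorithm 1 pays the smallest possible factor, up to a constant depending on $\alpha$.

The lower bounds do not cover rules that read the data directly, for example through likelihood gradients or the residual-based variance update of SGLD-SA. The squared bound for magnitudes is proved only for exact draws, and we make no claim about neural network likelihoods. Algorithm 1 uses $s$, and none of our numerical constants is tuned for practice.

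# Supplementary Material

Section A collects one-dimensional estimates. Section B proves the lower bounds, and Section C analyzes Algorithm 1.

## A Log-Concave Posteriors

We use two published facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). Under a density proportional to $e^{-\|x\|^2/2}$ times a log-concave function, every linear functional of unit norm has variance at most one (Brascamp and Lieb, 1976).

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. If $Z$ has a log-concave density, $b>0$ and $\psi=\mathbb P(|Z|\le b)$, then*
$$\psi\,(\mathbb EZ^4)^{1/4}\le C_0b,\qquad|\mathrm{Cov}(\mathbf 1\{|Z|\le b\},Z)|\le2C_0b .$$

*Proof.* Let the density $f$, taken upper semicontinuous, have its maximum $f_0$ at $x_0$. Unimodality gives $f(x)|x-x_0|\le1$. Hence $\psi(|x_0|-b)\le2b$, and so $\psi|x_0|\le3b$.

The same inequality gives $f(x_0\pm e/f_0)\le f_0/e$. By log-concavity, $f(x)\le f_0\exp(1-f_0|x-x_0|/e)$ for all $x$, so $(\mathbb E(Z-x_0)^4)^{1/4}\le C/f_0$. Since $\psi\le2bf_0$, the triangle inequality proves the first claim. The covariance is at most $\psi b+\psi|\mathbb EZ|$ in absolute value, which proves the second. ∎

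**Lemma 2.** *Let $\beta$ have density proportional to $\exp\{y\beta-(1+\kappa_1)\beta^2/2-\kappa_0|\beta|\}$, where $\kappa_0,\kappa_1\ge0$.*

*(a) We have $\mathbb E\beta^2\le1+y^2$. If $\kappa_1=0$, then $\mathbb E(\beta-y)^2\le1+\kappa_0^2$.*

*(b) If $\kappa_0>0$ and $|y|\le\kappa_0/2$, then $|\beta|$ is stochastically smaller than an exponential variable of rate $\kappa_0/2$. In particular, $\mathbb E\beta^2\le8/\kappa_0^2$.*

*(c) If $\kappa_1\le1$, then $\mathbb E\beta^2\ge(1+\kappa_0)^{-2}/(3e^2)$.*

*Proof.* The density of $|\beta|$ is proportional to $\cosh(yx)e^{-(1+\kappa_1)x^2/2-\kappa_0x}$ on $x\ge0$. Its ratio to the density of $|\mathcal N(y,1)|$ is nonincreasing, which gives the first bound in (a). If $\kappa_1=0$, integration by parts gives $|\mathbb E\beta-y|\le\kappa_0$, and the variance is at most one.

In (b), the ratio of the density of $|\beta|$ to $e^{-\kappa_0x/2}$ is nonincreasing.

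In (c), its ratio to $e^{-\kappa_0x-x^2}$ is nondecreasing. The latter function is at least $1/e$ on $[0,1/(1+\kappa_0)]$, so after normalization it is at most $e(1+\kappa_0)$. A density on $[0,\infty)$ bounded by $D$ has second moment at least $1/(3D^2)$. ∎

**Lemma 3.** *Suppose $B\ge2$, $z_0\le1/2$ and $t\ge4B$. The functions $m_t$ and $m_0$ are nondecreasing on the range of $\varphi$. On $W$ they satisfy $m_t'\ge c_0\sqrt{q(t)}$ and $m_0'\ge c_0$, where $c_0=e^{-16}/32$.*

*Proof.* By symmetry we may take $\varphi(x)=x$ or $\varphi(x)=|x|$, with datum $u$. Put $V=t\beta$ and $w=u/t$. Differentiation gives
$$t\,m_t'(u)=\begin{cases}\mathrm{Cov}(\mathbf 1\{V>1\},V),&d=1,\\ \mathrm{Cov}\big(\mathbf 1\{|V|>1\},|V|\tanh(w|V|)\big),&d=2.\end{cases}$$
Each is a covariance of two nondecreasing functions of one variable, so it is nonnegative.

For $u\in W$ we have $B/t\le w\le1/2$. The density of $V$ is proportional to $e^{wv-|v|-v^2/(2t^2)}$, whose integral is at most $4$. The density is therefore at least $e^{-8}/4$ on $[0,3]$. For an independent copy $V'$, use
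$$\mathrm{Cov}(f(V),g(V))=\tfrac12\,\mathbb E\big[(f(V)-f(V'))(g(V)-g(V'))\big],$$
and keep only the pairs with one point in $[0,1]$ and the other in $[2,3]$. The first covariance is at least $e^{-16}/16$. The second is at least $(e^{-16}/16)(2\tanh2w-\tanh w)\ge c_0w$. This proves the bound on $m_t'$.

For a standard normal $\xi$, the derivative $m_0'(u)$ equals $\mathbb P(u+\xi\in W)$ when $d=1$. It equals $\mathbb P(u+\xi\in W)-\mathbb P(u+\xi\in-W)$ when $d=2$. Both are nonnegative on the range of $\varphi$. Since $W$ has length at least one, for $u\in W$ both are at least $\mathbb P(0\le\xi\le1)-\mathbb P(\xi\le-4)>0.3$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 1

Write $L=1/v_0$, and suppose $\theta^*$ satisfies (4). Then $\kappa_{j0}^*=L(1-\rho_j^*)\le L$ and $\kappa_{j1}^*=\rho_j^*/v_1\le1$.

If $L\le(p/s)^{1/4}$, take $\beta^\circ=0$. By Lemma 2(c) the loss is at least $cp/(1+L)^2\ge c\sqrt{sp}/4$.

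Now let $L>(p/s)^{1/4}$. We may assume $L\ge200$. Let $\beta^\circ$ have $s$ entries equal to $L/8$. When $p/s\ge C$, the following two events hold together with probability at least $0.9$, by the Markov and Chebyshev inequalities:

- at least $s/2$ signal coordinates have $|y_j|\le L/4$;
- at least $cp$ null coordinates have $y_j\in[9,10]$.

Let $F_j(\rho)$ be the posterior mean of $\varrho_{\delta^*}(\beta_j)$ when $\kappa_j=(L(1-\rho),\rho/v_1)$. Change $\theta^*$ only by setting $\rho_j=\rho$ and giving $\kappa_j$ this value. At the new state $h_{\kappa_j}=0$, so (4) gives $(\rho-\rho_j^*)(F_j(\rho)-\rho)<0$ for $\rho\ne\rho_j^*$. Hence
$$F_j(\rho)\le\rho\ \Rightarrow\ \rho_j^*\le\rho,\qquad F_j(\rho)\ge\rho\ \Rightarrow\ \rho_j^*\ge\rho.\tag{5}$$
Let $\Gamma\in[-\infty,\infty]$ correspond to $\delta^*$. It may depend on the data, but it is common to all coordinates.

*Case $\Gamma\ge10$.* Take a signal coordinate with $|y_j|\le L/4$, and take $\rho=1/2$. Lemma 2(b) gives $\mathbb P(L|\beta_j|>8)\le e^{-2}$. On the complementary event $\varrho_{\delta^*}(\beta_j)\le e^{8-\Gamma}\le e^{-2}$. So $F_j(1/2)\le2e^{-2}<1/2$, and (5) gives $\kappa_{j0}^*\ge L/2$.

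By Lemma 2(b) again, $\mathbb E|\beta_j|\le4/L$ at equilibrium. This coordinate therefore contributes at least $(L/8-4/L)^2\ge L^2/100$. The total loss is at least $sL^2/200\ge\sqrt{sp}/200$.

*Case $\Gamma<10$.* Take a null coordinate with $y_j\in[9,10]$, and take $\rho=1-1/L$, so that $\kappa_{j0}=1$. The normalizing constant of the density in Lemma 2 is at least $\int_0^\infty e^{8x-x^2}dx\ge e^{16}$. The density is thus at most $e^{10|x|-16}$. For $|x|\le L$ we have $1-\varrho_{\delta^*}(x)\le e^{10-L|x|/2}$, because $v_1\ge1$. Using Lemma 2(a) for the region $|x|>L$, we obtain
$$1-F_j(\rho)\le\int_{\mathbb R}e^{-6-L|x|/4}dx+\frac{101}{L^2}\le\frac1L .$$
By (5), $\kappa_{j0}^*\le1$. By Lemma 2(c), each of these $cp$ coordinates contributes at least $1/(12e^2)$. The loss is at least of order $p\ge\sqrt{sp}$.

Finally, consider the fixed penalty with $t=(p/s)^{1/4}$. By Lemma 2, a signal coordinate has risk at most $4+2t^2$. A null coordinate has risk at most $8/t^2+\mathbb E[(1+\xi_j^2)\mathbf 1\{|\xi_j|>t/2\}]\le C/t^2$. The sum is at most $C\sqrt{sp}$. ∎

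### B.2 Proof of Theorem 2

We may assume $\lambda>0$, since a guarantee remains valid when $\lambda$ increases. We may also assume $\alpha<1$. Indeed, a guarantee with exponent one implies the same guarantee for every smaller exponent, and the constants below do not depend on $\alpha$. Set
$$G=\frac{sp}{R^2},\qquad b=\sqrt{\frac{20R}p},\qquad M=5\sqrt{\frac Rs},\qquad Q=M^{-2}G^{-d}.$$
Then $M\ge5$ and $b^2M^2=500/G$. By hypothesis, $G$ exceeds a large absolute constant. In particular, $b\le1$, $2C_0bM\le0.1$ and $Q\le0.01$.

**Step 1: a path from noise to signal.** Choose a uniform set $J\subset\{1,\dots,p\}$ of size $s$ and a uniform $j\in J$, independently of $\xi$. For $a\in[0,M]$ let
$$y_a=M\mathbf 1_{J\setminus\{j\}}+a\mathbf 1_{\{j\}}+\xi .$$
Every mean vector on this path is $s$-sparse. We write $\mathbf E$ for expectation over $(J,j,\xi)$, and $\mathbb E_a$ for expectation over the sampler run on $y_a$. Define
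$$\psi_i(a)=\pi_{U_i}(|\beta_j|\le b\mid y_a),\qquad\psi_*(a)=\pi_*(|\beta_j|\le b\mid y_a),\qquad e_i(a)=\mathbb E_a\big(\psi_i(a)-\psi_*(a)\big)^2 .$$
By (2), $\mathbf Ee_i(a)\le\lambda i^{-\alpha}$.

Given $J\setminus\{j\}$ and $\xi$, the vector $y_0$ is fixed and $j$ is uniform over at least $p/2$ null coordinates. Given $J$ and $\xi$, the vector $y_M$ is fixed and $j$ is uniform over the $s$ signals. So (1) and Markov's inequality give
$$\mathbf E\psi_*(0)\ge1-\frac{2R}{pb^2}=0.9,\qquad\mathbf E\psi_*(M)\le\frac R{s(M-b)^2}\le0.1 .\tag{6}$$

**Step 2: an information inequality.** Fix $k$ and $(J,j,\xi)$, and put $f(a)=\mathbb E_a\psi_k(a)$. The penalty $U_k$ is a function of the seed and the first $k-1$ draws. Let
$$S_a=\sum_{i<k}\Big(\beta_j^{(i)}-\int\beta_j\,\pi_{U_i}(d\beta\mid y_a)\Big).$$
Changing $a$ to $a+u$ tilts each conditional law by $e^{u\beta_j}$. All posterior variances of $\beta_j$ are at most one. The likelihood ratio of the history is therefore $\exp(uS_a-\Delta)$, where $0\le\Delta\le ku^2/2$. In particular $\mathbb E_ae^{\pm S_a}\le e^{k/2}$, which justifies differentiation under the expectation:
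$$f'(a)=\mathbb E_a\big[\mathrm{Cov}_{\pi_{U_k}(\cdot\mid y_a)}(\mathbf 1\{|\beta_j|\le b\},\beta_j)\big]+\mathbb E_a\big[(\psi_k(a)-\psi_*(a))S_a\big].$$
Here we used $\mathbb E_aS_a=0$.

For $d=1$, put $I(a)=\mathbb E_aS_a^2$. For $d=2$, let $\mathcal G$ be generated by the seed and the magnitudes of the first $k-1$ draws. Then $\psi_k(a)$ is $\mathcal G$-measurable, and we put $I(a)=\mathbb E_a[\mathbb E_a(S_a\mid\mathcal G)^2]$. In both cases, Lemma 1 and the Cauchy–Schwarz inequality give
$$|f'(a)|\le2C_0b+\sqrt{e_k(a)I(a)}.\tag{7}$$
Since $I(a)\le k$, the function $f$ is Lipschitz.

**Step 3: charging information to errors.** For $d=1$, $S_a$ is a sum of martingale differences. The $i$th conditional variance is at most one. By Lemma 1, it is also at most $v:=(8C_0b)^2$ whenever $\psi_i(a)\ge1/8$.

For $d=2$, the joint density of the draws depends on their signs only through $\prod_i\exp\langle y_a,\beta^{(i)}\rangle$. The signs are therefore independent given $\mathcal G$, and
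$$\mathbb E_a\big(\beta_j^{(i)}\mid\mathcal G\big)=|\beta_j^{(i)}|\tanh\big((a+\xi_j)|\beta_j^{(i)}|\big).$$
This is also the conditional mean of $\beta_j^{(i)}$ given the past and the magnitudes of the $i$th draw. Hence $\mathbb E_a(S_a\mid\mathcal G)$ is again a sum of martingale differences with conditional variances at most one. Since $|\tanh x|\le|x|$, Lemma 1 bounds the $i$th variance by $v:=(a+\xi_j)^2(8C_0b)^4$ whenever $\psi_i(a)\ge1/8$.

In both cases $\mathbf Ev\le CQ$, because $b^2M^2=500/G$ and $\mathbf E(a+\xi_j)^2\le2M^2$.

If $\psi_*(a)\ge1/4$, then $\mathbb P_a(\psi_i(a)<1/8)\le64e_i(a)$. If $\psi_*(a)<1/4$ and $f(a)\ge1/2$, then $e_k(a)\ge1/16$, and so $I(a)\le k\le16ke_k(a)$. Thus
$$I(a)\mathbf 1\{f(a)\ge\tfrac12\}\le kv+64\sum_{i<k}e_i(a)+16ke_k(a).$$
Taking expectations and using $\sum_{i\le k}i^{-\alpha}\le k^{1-\alpha}/(1-\alpha)$, we get
$$\mathbf E\big[I(a)\mathbf 1\{f(a)\ge\tfrac12\}\big]\le k\Big(CQ+\frac{80\lambda k^{-\alpha}}{1-\alpha}\Big).\tag{8}$$

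**Step 4: choosing the time.** Take $k=\lceil k_0\rceil$, where $k_0^\alpha=\lambda/((1-\alpha)Q)$. Then $\lambda k^{-\alpha}\le(1-\alpha)Q\le0.01$, so $\mathbf E|f(a)-\psi_*(a)|\le0.1$ for every $a$.

Let $g=(f-1/2)_+$. Since $0\le f\le1$, we have $f-1/2\le g\le f/2$. By (6),
$$\mathbf E[g(0)-g(M)]\ge(0.8-0.5)-0.2/2=0.2 .$$
Also $|g'|\le|f'|\mathbf 1\{f\ge1/2\}$ almost everywhere. Integrate (7) over $[0,M]$, then apply the Cauchy–Schwarz inequality and (8):
$$0.2\le0.1+M\sqrt{(1-\alpha)Q\cdot(C+80)kQ}.$$
It follows that
$$k\ge\frac{c}{(1-\alpha)M^2Q^2}.$$
The right side is at least $cG^2\ge2$, so $k_0\ge k/2$. Therefore
$$\lambda=(1-\alpha)Qk_0^\alpha\ge c\,(1-\alpha)^{1-\alpha}\,Q^{1-2\alpha}M^{-2\alpha}.$$
Finally, $(1-\alpha)^{1-\alpha}\ge e^{-1/e}$ and $Q^{1-2\alpha}M^{-2\alpha}=G^{d(2\alpha-1)}M^{2\alpha-2}\ge\Lambda_d/25$. ∎

### B.3 Proof of Proposition 1

(a) Let $\psi=\mathbb P(|\beta|\le b)$ and $\mu=\mathbb E\beta$ under the law in Lemma 2. Since $\mathrm{Var}|\beta|\le\mathrm{Var}\,\beta\le1$, we have $|\partial_{\kappa_0}\psi|=|\mathrm{Cov}(\mathbf 1\{|\beta|\le b\},|\beta|)|\le1/2$. For $b\le1$, Chebyshev's inequality gives $\psi(|\mu|-1)_+^2\le1$. Hence $\psi\mu^2\le4$ and $\psi\,\mathbb E\beta^2\le5$. It follows that $|\partial_{\kappa_1}\psi|=\frac12|\mathrm{Cov}(\mathbf 1\{|\beta|\le b\},\beta^2)|\le5/2$. So $\|\nabla_\kappa\psi\|^2\le7$ on the nonnegative quadrant.

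(b) Only the score in Step 2 changes. It becomes $S_a=\sum_{i<k}\sqrt{\epsilon_i/2}\,\zeta_{i,j}$, and the likelihood ratio is $\exp(uS_a-u^2\sum_{i<k}\epsilon_i/4)$. Thus $I(a)\le kR/p\le CkQ$, which implies (8).

(c) Multiply $\beta$ and $Y$ by $\sqrt\tau$. The posteriors then have temperature one, the risk bound is $\tau R$, and the noise variance is $\tau$. The proof used the noise law only in the bound $\mathbf E(a+\xi_j)^2\le2M^2$. This still holds, since now $M^2=25\tau R/s\ge\tau$.

(d) Define $G$, $b$ and $M$ with $(\bar s,\bar p)$. Let $\beta'=M\mathbf 1_{J\setminus\{j\}}$ and $y_a=X\beta'+ax_j+\xi$. Replace $\beta_j$ throughout by $Z=\langle x_j,X(\beta-\beta')\rangle$.

A change of $u$ in $a$ tilts the posterior by $e^{uZ}$. On the range of $X$, the law of $X\beta$ has a standard Gaussian density times a log-concave function. So $Z$ is log-concave with variance at most one. The two bounds in (6) follow from
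$$\sum_{j\le p}\langle x_j,w\rangle^2\le\|X\|_{\rm op}^2\|w\|^2,\qquad\sum_{j\in J}\langle x_j,w\rangle^2\le\|X_J\|_{\rm op}^2\|w\|^2,$$
applied to the prediction error $w$ at $a=0$ and $a=M$ respectively. Steps 2–4 are unchanged. ∎

## C Convergence of Algorithm 1

We prove Theorem 3. Its hypotheses give $t_0\ge50B$ and $B^2\ge2\log(p/s)$. They also give $\sqrt{p/s}\ge100\log2$, so $B\ge4$ and Lemma 3 applies. The algorithm uses penalties $\sum_jt_j|\beta_j|$ determined by past draws and independent coins. For $d=2$ it reads only magnitudes. It therefore belongs to class $d$.

### C.1 Risk of the target

If $|y|\ge2B$, then $t^*=4B$, and Lemma 2(a) gives $\int(\beta-y)^2d\pi_{t^*}\le1+16B^2$. If $|y|<2B$, the same integral is at most $2y^2+2(1+y^2)\le2+16B^2$. Each signal coordinate thus has risk at most $2+2(2+16B^2)\le34B^2$.

On a null coordinate, $t^*=t_0$ whenever $|y|\le B$. By Lemma 2(a) and (b), its risk is at most
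$$\frac8{t_0^2}+\mathbb E\big[(1+\xi_j^2)\mathbf 1\{|\xi_j|>B\}\big]\le\frac8{t_0^2}+B^2e^{-B^2/2}\le\frac8{t_0^2}+\frac{sB^2}p .$$
The total risk is at most $35sB^2+8p/t_0^2=43R/50$, which proves (1).

### C.2 Convergence of the state

Fix $y$ and a probe $\varphi$. Write $\theta=\theta_\varphi$ for the state at the start of step $k$, and put $z=z(\theta)$ and $z^*=z(\theta^*)$. Let $\mathcal F$ be the history before this step.

The conditional mean of $H=H_\varphi$ is either $q(t)^{-1/2}\{m_t(\varphi(y))-m_t(\theta)\}$ or $m_0(\varphi(y))-m_0(\theta)$. The point $\theta^*$ lies between $\theta$ and $\varphi(y)$, so Lemma 3 gives
$$(\theta-\theta^*)\,\mathbb E(H\mid\mathcal F)\le-c_0(\theta-\theta^*)^2 .\tag{9}$$
For $\alpha=1$ there is no exploration. Summing (9) over probes and coordinates then proves the stability claim.

In the sampling branch, $H^2\le1/q(t)$. In the exploration branch, the map $x\mapsto[\varphi(x)]_W$ is 1-Lipschitz. Hence $\int([\varphi(\beta)]_W-\theta^*)^2\pi_0(d\beta\mid y)\le1$ and $|m_0(\theta)-\theta|\le1$, which gives
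$$\mathbb E(H^2\mid\mathcal F)\le\big\{6+3(\theta-\theta^*)^2\big\}/r_k .$$
For $\alpha<1$, the branch corresponds to the larger of $q(t)$ and $r_k$, and $\max\{q(t),r_k\}\ge q(t)^\eta r_k^{1-\eta}$. For $\alpha=1$ we have $\eta=1$. So in every case
$$\mathbb E(H^2\mid\mathcal F)\le6r_k^{\eta-1}q(t)^{-\eta}+3(\theta-\theta^*)^2/r_k .$$

Because $z\ge z_0$, we have $t\le t(\theta)\le t_0(2z)^\gamma$. Since $d\gamma\eta=1$, this gives $q(t)^{-\eta}\le4K_0B^2z^2$. Moreover, $r_k^{\eta-1}=r_kn_k/K$ and $1/r_k\le n_k/K$. Therefore
$$\mathbb E(H^2\mid\mathcal F)\le\frac{n_k}K\big\{24K_0B^2z^2r_k+3(\theta-\theta^*)^2\big\}.\tag{10}$$

Define the relative error at step $k$ by
$$D_k=\mathbb E(z/z^*-1)^2=\frac{\mathbb E(\theta-\theta^*)^2}{(Bz^*)^2}.$$
We claim that $D_k\le r_k$. Initially $z=z_0\le z^*$, so $D_1\le1=r_1$. Projection onto $W$ does not increase the distance to $\theta^*$, and $\mathbb E(z/z^*)^2\le2+2D_k$. Thus (9) and (10) give
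$$D_{k+1}\le\Big(1-\frac2{n_k}\Big)D_k+\frac{24K_0r_k(2+2D_k)+3D_k}{c_0^2Kn_k}.$$
If $D_k\le r_k\le1$, the definition of $K$ bounds the right side by $r_k(1-1/n_k)\le r_{k+1}$. The claim follows by induction.

### C.3 Convergence of the posterior

Let $\Delta=\max_\varphi|z(\theta_\varphi)/z(\theta_\varphi^*)-1|$, so that $\mathbb E\Delta^2\le2r_k$. We bound the total variation distance $\mathrm{TV}=\sup_A|\pi_t(A\mid y)-\pi_{t^*}(A\mid y)|$ in three cases.

- If $\Delta>1/2$, then $\mathrm{TV}\le1\le2\Delta$.
- If $\Delta\le1/2$ and $|y|\ge2B$, the probe with $\varphi(y)=|y|$ has $z^*=z_0$ and $z\le2z_0$. So $t=t^*=4B$ and $\mathrm{TV}=0$.
- If $\Delta\le1/2$ and $|y|<2B$, Lemma 2(b) applies to every penalty $u\ge4B$. It gives $|\partial_u\pi_u(A\mid y)|=|\mathrm{Cov}(\mathbf 1_A,|\beta|)|\le\sqrt2/u$. Hence $\mathrm{TV}\le\sqrt2\,|\log(t/t^*)|\le2\sqrt2\,\gamma\Delta$.

The penalty actually used at step $k$ differs from $t$ with probability at most $r_k$. Since $\gamma\le(2\alpha-1)^{-1}$ and $n_k\ge k$, the mean squared total variation error of the coordinate is at most
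$$r_k+2r_k\max\{4,8\gamma^2\}\le17(2\alpha-1)^{-2}K^\alpha k^{-\alpha}.$$
Finally, $K^\alpha\le C(1+K_0^\alpha)$, and
$$K_0^\alpha=B^{-2\alpha}q(t_0)^{1-2\alpha}=\Big(\frac{2500\,sp}{R^2}\Big)^{d(2\alpha-1)}\Big(\frac{50s}R\Big)^{1-\alpha}\le C\Lambda_d .$$
The bound is uniform in $y$, so it implies (2). This completes the proof of Theorem 3. ∎
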